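\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inter}{\operatorname{int}}

\begin{document}

\title{On the Relative Strength of Iterated Split Closures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For mixed integer programs with two rows and two free integer variables, one
round of split cuts can be an arbitrarily poor approximation of the integer
hull, wherever the fractional vertex $f$ lies. We determine what further rounds
achieve. If $f$ has denominator $q$, then the worst approximation factor of
$t\ge2$ rounds, over all choices of rays, is $q^{1/(F_{t+1}-1)}$ up to absolute
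constants, where $F_n$ is the $n$th Fibonacci number. Thus two rounds give a
guarantee that is independent of the rays, but no fixed number of rounds gives
one that is independent of $f$. For every fixed $\alpha>1$, the number of rounds
needed to guarantee the factor $\alpha$ is $\log_\varphi\log q+O(1)$, where
$\varphi$ is the golden ratio. In contrast, one round of split cuts applied to
the triangle closure always gives the integer hull.
\end{abstract}

\section{Introduction}

We study the two-row model of Andersen, Louveaux, Weismantel and Wolsey
\cite{alww}. Given $f\in\Q^2\setminus\Z^2$ and rays
$r^1,\ldots,r^k\in\Q^2\setminus\{0\}$, put
\begin{equation}\label{model}
x(s)=f+\sum_{j=1}^k r^js_j,\qquad
R_f^k=\conv\{s\in\R^k_+ : x(s)\in\Z^2\}.
\end{equation}
We always assume $R_f^k\ne\emptyset$. The \emph{denominator} of $f$ is the least
positive integer $q$ with $qf\in\Z^2$. Functions of $x=(x_1,x_2)$ will also be
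regarded as functions of $s$, through (\ref{model}).

A closed convex set $B\subseteq\R^2$ is \emph{lattice-free} if
$\Z^2\cap\inter B=\emptyset$. When $f\in\inter B$, define
\[
\psi_B(r)=\inf\{\lambda>0 : f+r/\lambda\in B\},\qquad
g_B(s)=\sum_{j=1}^k\psi_B(r^j)s_j .
\]
The inequality $g_B\ge1$ is the intersection cut of Balas \cite{balas}, and it
is valid for $R_f^k$. We use the following known facts.

\begin{theorem}\label{THM:known}
\begin{itemize}
\item[(i)] {\em (\cite{alww,ccz,cm})} The polyhedron $R_f^k$ is described by
$s\ge0$ and the inequalities $g_B\ge1$, where $B$ is maximal lattice-free and
$f\in\inter B$.
\item[(ii)] {\em (Lov\'asz \cite{lovasz})} Such a set $B$ is a split, a triangle
or a quadrilateral. In the last case, after a unimodular transformation, the
four vertices of $[0,1]^2$ lie in the relative interiors of the four edges.
\item[(iii)] {\em (Hurkens \cite{hurkens})} After a unimodular transformation,
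the values of $x_2$ on $B$ lie in an interval of length $1+2/\sqrt3<3$.
\end{itemize}
\end{theorem}

Here unimodular transformations include integral translations. If an affine
function $\ell$ is nonnegative on $B$, then
$\ell(f+r)-\ell(f)\ge-\ell(f)\psi_B(r)$ for every $r$. Hence
\begin{equation}\label{basic}
\ell(x(s))\ \ge\ \ell(f)\,(1-g_B(s))\qquad\mbox{for all } s\ge0 .
\end{equation}
Also, $g_B(s)<1$ implies $x(s)\in\inter B$.

\subsection{Motivation}

The \emph{split closure} of a convex set $P\subseteq\R^k_+$ is the intersection
of the sets
\[
\conv\{s\in P : \pi x(s)\le\pi_0 \mbox{ or } \pi x(s)\ge\pi_0+1\},
\qquad \pi\in\Z^2\setminus\{0\},\ \pi_0\in\Z .
\]
Let $S^0=\R^k_+$, and let $S^{t+1}$ be the split closure of $S^t$. The
\emph{triangle closure} $T_f^k$ consists of all $s\ge0$ that satisfy the cuts
from maximal lattice-free triangles. As in Goemans \cite{goemans}, the strength
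of a relaxation $P$ is measured by the least $\alpha\ge1$ such that $P$ is
contained in $\alpha R_f^k:=\{s:\alpha s\in R_f^k\}$.

Basu, Bonami, Cornu\'ejols and Margot \cite{bbcm} proved that
$T_f^k\subseteq S^1$ and $T_f^k\subseteq2R_f^k$, whereas no constant $\alpha$
gives $S^1\subseteq\alpha R_f^k$. They also computed how the strength of $S^1$
varies as $f$ moves inside a triangle with integral vertices. Their bad examples
put $f$ on a line of integral points, so that the one useful split is not
available in the first round. It is available in the second. This raises a
question: \emph{for a given $f$, how strong are $t$ rounds of split cuts against
the worst choice of rays?}

The closest earlier work is that of Averkov, Basu and Paat \cite{abp}. They
study approximation factors that may depend on the denominator of $f$ but not on
the rays. They treat a single round of cuts, and in the plane their theorem says
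that splits have no such factor while triangles do. Awate, Cornu\'ejols, Guenin
and Tun\c{c}el \cite{acgt} improve the constant $2$ of \cite{bbcm}. Dash,
G\"unl\"uk and Molinaro \cite{dgm} compare the second split closure with other
closures by inclusion.

For many rounds, the known results concern a fixed instance. Cook, Kannan and
Schrijver \cite{cks} showed that the integer hull need not be reached, and Dey
and Louveaux \cite{dl} determined which facets of $R_f^k$ have finite split
rank. The closures do converge in the limit, by results of Owen and Mehrotra
\cite{om} and Del Pia and Weismantel \cite{dpw}. For pure integer programs,
Bhardwaj and Narayanan \cite{bn} bound the split rank by a polynomial in the
length of the whole input. None of these results gives a bound on the strength
of $S^t$ that is uniform in the rays.

\subsection{Results}

Let $\alpha_t(f)$ be the least $\alpha\ge1$ such that
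$S^t\subseteq\alpha R_f^k$ for every $k$ and all rays $r^1,\ldots,r^k$, or
$\infty$ if there is none.

This number depends only on $q$. Indeed, a unimodular transformation takes $f$
to $(d/q,0)$ with $\gcd(d,q)=1$. A translation takes this point to $(d,q)/q$,
and a further unimodular map takes it to $v/q$ for any prescribed primitive
vector $v\in\Z^2$. We therefore write $\alpha_t(q)$. The examples of
\cite[Section~8.3]{bbcm} apply to $f=(0,1/q)$, so $\alpha_1(q)=\infty$ for all
$q\ge2$.

Let $F_1=F_2=1$ and $F_{n+1}=F_n+F_{n-1}$. Our main result is the following.

\begin{theorem}\label{THM:main}
For all $t\ge2$ and $q\ge2$,
\[
\frac1{300}\;q^{1/(F_{t+1}-1)}\ \le\ \alpha_t(q)\ \le\ 6000\;q^{1/(F_{t+1}-1)} .
\]
Three rays suffice for the lower bound.
\end{theorem}

We have not tried to optimize the constants. The first orders of growth are
\[
\begin{array}{c|ccccccc}
t&1&2&3&4&5&6&7\\ \hline
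\alpha_t(q)&\infty&q&q^{1/2}&q^{1/4}&q^{1/7}&q^{1/12}&q^{1/20}
\end{array}
\]
The negative result of \cite{bbcm} corresponds to $F_2-1=0$. Since
$T_f^k\subseteq2R_f^k$, no fixed number of rounds of split cuts comes within a
constant factor of one round of triangle cuts.

Next we determine the number of rounds needed for a prescribed factor, however
close to $1$. Let $\varphi=(1+\sqrt5)/2$.

\begin{theorem}\label{THM:rounds}
For every $\alpha>1$ there is a constant $C(\alpha)$ such that, for all $q\ge2$,
\[
\bigl|\,\min\{t:\alpha_t(q)\le\alpha\}-\log_\varphi\log_2q\,\bigr|\ \le\ C(\alpha).
\]
\end{theorem}

In particular, for fixed $f$ the split closures converge to the integer hull
uniformly over all sets of rays. The dependence on $q$ disappears if triangle
cuts are used first.

\begin{theorem}\label{THM:ST}
The split closure of $T_f^k$ is $R_f^k$.
\end{theorem}

\section{Proof of Theorem \ref{THM:ST}}

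A set $P\subseteq\R^k_+$ is of \emph{blocking type} if $P+\R^k_+\subseteq P$.

\begin{observation}\label{OBS:block}
Let $P$ be of blocking type, and let $B\subseteq\R^2$ be a strip or a triangle.
Then $P_B=\conv\{s\in P:x(s)\notin\inter B\}$ is of blocking type. In
particular, every $S^t$ is of blocking type.
\end{observation}

Indeed, if $x(s)\notin\inter B$, then $x(s)+\lambda r^j\notin\inter B$ for all
large $\lambda$. The observation follows by convexity.

\begin{proof}[Proof of Theorem \ref{THM:ST}]
Let $B'$ be a split or a maximal lattice-free triangle. If $f\notin\inter B'$,
then $(\R^k_+)_{B'}$ contains $0$. Otherwise it contains the points where
$g_{B'}=1$ meets the coordinate axes. By Observation \ref{OBS:block} and
$T_f^k\subseteq S^1$, in both cases
\begin{equation}\label{TinB}
T_f^k\subseteq(\R^k_+)_{B'} .
\end{equation}

It suffices to show that $g_B\ge1$ is a split cut for $T_f^k$ when $B$ is a
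quadrilateral, placed as in Theorem \ref{THM:known}(ii). Let $h=1-g_B$. Apply
(\ref{basic}) to the edges through $(0,0)$, $(1,0)$ and $(1,1)$. It shows that,
on $\R^k_+$, the function $h$ is at most each of
\[
\ell_1=a_1x_1+a_2x_2,\qquad \ell_2=b_1(1-x_1)+b_2x_2,\qquad
\ell_3=c_1(1-x_1)+c_2(1-x_2),
\]
for some positive coefficients. Reflecting in $x_1=1/2$ if necessary, assume
$a_2\le b_2$.

Suppose that $s\ge0$ and $h>a_2x_2$. Then $x_1>0$ and $\ell_2-a_2x_2>0$. Also
$\ell_3>0$: if $x_2\ge0$ then $\ell_3\ge h>0$, and if $x_2<0$ then
$\ell_2-a_2x_2>0$ forces $x_1<1$. When $a_2<b_2$, these three inequalities
define the interior of a maximal lattice-free triangle. When $a_2=b_2$, they
imply $0<x_1<1$. By (\ref{TinB}), the inequality $h\le a_2x_2$ holds on $T_f^k$.

Symmetrically, $h\le\sigma(1-x_2)$ holds on $T_f^k$ for some $\sigma>0$. Thus
$h\le0$ at every point of $T_f^k$ with $x_2\le0$ or $x_2\ge1$.
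\end{proof}

\section{Tools}

\subsection{Moving between consecutive closures}

The first lemma produces points of the next closure. The second produces points
of the previous one.

\begin{lemma}\label{LEM:advance}
Let $s\in S^n$ and $d^1,d^2,d^3\in\R^k_+$. Suppose that every $\pi\in\Z^2$ takes
an integral value somewhere on $\conv\{x(s+d^i):i=1,2,3\}$. Then
$s+d^1+d^2+d^3\in S^{n+1}$.
\end{lemma}

\begin{proof}
For each $(\pi,\pi_0)$, one of the points $s+d^i\in S^n$ satisfies the split
disjunction. Apply Observation \ref{OBS:block}.
\end{proof}

\begin{lemma}\label{LEM:back}
Let $s\in S^{n+1}$, $\pi\in\Z^2\setminus\{0\}$ and $c\in\Z$, with
$\lambda:=|\pi x(s)-c|<1$. Then $s=(1-\lambda)s'+\lambda s''$, where
$s',s''\in S^n$, $\pi x(s')=c$ and $\pi x(s'')\in\Z$. Consequently,
$(1-\lambda)L(s')\le L(s)$ for every affine function $L$ that is nonnegative on
$S^n$.
\end{lemma}

\begin{proof}
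If $\lambda=0$, take $s'=s''=s$. Otherwise $x(s)$ lies strictly inside a strip
$\pi_0\le\pi x\le\pi_0+1$, and $s$ lies on a segment of $S^n$ that crosses this
strip. Take the two points where the segment meets its boundary.
\end{proof}

We mostly use this with $c=0$ and $\pi x=\det(x,v)$, for a primitive vector $v$.
We then say that $s'$ is obtained by \emph{moving $s$ to the line $\R v$}.

\subsection{Integral vectors close to an edge}

Fix $\omega\in\R$ and let $\nu(x)=x_1+\omega x_2$. Note that
\begin{equation}\label{det}
\det(x,v)=\nu(x)v_2-x_2\,\nu(v).
\end{equation}
We say that $x$ has \emph{type} $(X,E)$ if $x=\xi v$, where $v\in\Z^2$ is
primitive, $0<\xi\le X$ and $0<\nu(v)\le E$. The type of $s$ is that of $x(s)$.

\begin{lemma}\label{LEM:mink}
Let $\nu(x)>0$ and $\epsilon>0$.
\begin{itemize}
\item[(i)] There is a primitive $v'$ with $|\det(x,v')|\le\epsilon$ and
$|\nu(v')|\le\nu(x)/\epsilon$.
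\item[(ii)] Suppose also that $x=\xi v$ has type $(X,E)$, with $X<\epsilon$ and
$2|x_2|E\le\epsilon$. Then $v'\ne\pm v$, $|\nu(v')|\le XE/\epsilon<E$ and
$|v'_2|\ge1/(2E)$.
\end{itemize}
\end{lemma}

\begin{proof}
By (\ref{det}), the two inequalities in (i) define a centrally symmetric
parallelogram of area $4$, so Minkowski's theorem applies. In (ii) we have
$|\nu(v')|\le\xi\nu(v)/\epsilon<\nu(v)$. Hence $v'\ne\pm v$, and
\[
1\le|\det(v,v')|\le E|v'_2|+|v_2|\,\xi E/\epsilon\le E|v_2'|+\tfrac12 .\qedhere
\]
\end{proof}

The denominator of $f$ enters the upper bounds only through the next lemma.

\begin{lemma}\label{LEM:denom}
Suppose that two linearly independent points each have type $(X,E)$ for some
$X$, and that each satisfies $|x_2|\le Y$ and $0<\nu(f)\le\kappa\nu(x)$. Then
$1/q\le(\kappa Y+|f_2|)E$.
\end{lemma}

\begin{proof}
One of the two points, say $\xi v$, is not parallel to $f$. As $qf$ is integral,
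\[
1/q\le|\det(f,v)|\le\kappa\,\xi\nu(v)|v_2|+|f_2|\nu(v)\le(\kappa Y+|f_2|)E.\qedhere
\]
\end{proof}

\subsection{Reducing to one family of triangles}

Suppose that the interior of a lattice-free set $B$ meets the line $x_2=0$.
After an integral translation, it does so within $0<x_1<1$. Separating $(0,0)$
and $(1,0)$ from $\inter B$, we obtain $\omega,\omega'\in\R$ such that
\begin{equation}\label{wedge}
\nu(x):=x_1+\omega x_2\ge0,\qquad \mu(x):=1-x_1+\omega'x_2\ge0
\qquad\mbox{on } B.
\end{equation}
Put $M=\omega+\omega'$, so that $\nu+\mu=1+Mx_2$. A unimodular shear fixing the
line $x_2=0$ changes $\omega$ by any prescribed integer and preserves $M$.

A \emph{standard triangle} is a set $\{\nu\ge0,\ \mu\ge0,\ x_2\le1\}$ with
$\omega,\omega'\ge0$ and $M\ge1$. It lies in the strip $|x_2|\le1$ and is
lattice-free. The idea of combining flatness with a contraction towards $f$, as
in the next proof, is taken from \cite{abp}.

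\begin{lemma}\label{LEM:standard}
Let $B$ be maximal lattice-free with $f\in\inter B$. After a unimodular
transformation, there is a split or standard triangle $B'$ with
$f\in\inter B'$ and $g_{B'}\le14\,g_B$ on $\R^k_+$.
\end{lemma}

\begin{proof}
It suffices to find $B'$ containing $B^*=f+\frac1{14}(B-f)$. By Theorem
\ref{THM:known}(iii), assume that $|x_2-f_2|\le3$ on $B$ and that
$|f_2|\le1/2$. Then $|x_2-f_2|<1/4$ on $B^*$. If $\inter B^*$ misses the line
$x_2=0$, then $B^*$ lies in a split.

Otherwise $|f_2|<1/4$, and we may assume (\ref{wedge}). Using the reflections
$x_2\mapsto-x_2$ and $x_1\mapsto1-x_1$, assume also that $M\ge0$ and
$\mu(f)\ge\nu(f)$. If $M<1$, consider $\mu'=\mu+(1-M)x_2$. We have
$\mu'\ge-13/4$ on $B$, and
\[
\mu'(f)\ge\tfrac12(1+Mf_2)+(1-M)f_2\ge\tfrac14 .
\]
So $\mu'\ge0$ on $B^*$, and replacing $\mu$ by $\mu'$ makes $M=1$. In all cases
$B^*\subseteq\{\nu\ge0,\ \mu\ge0,\ x_2\le1\}$ with $M\ge1$. A shear makes
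$0\le\omega<1$, and the triangle is then standard.
\end{proof}

\section{Proof sketch for Theorems \ref{THM:main} and \ref{THM:rounds}}

This section is only an outline. The proofs are in Sections \ref{SEC:upper} and
\ref{SEC:lower}.

Suppose that some point of $S^t$ has $g_B\le\delta$, with $\delta$ small. We
first show that $f$ is then close to an integral point on the boundary of $B$.
Take this point as the origin, on the edge $\nu=0$. We now undo the rounds one
at a time. Lemmas \ref{LEM:back} and \ref{LEM:mink} replace a point $\xi v$ by a
point $\xi'v'$ of the previous closure, where roughly
\[
\nu(v')\le\xi\,\nu(v),\qquad \xi'\le\delta\,\nu(v).
\]
Each bound on $\xi$ is thus the product of the two preceding ones, which gives
Fibonacci exponents. By Lemma \ref{LEM:denom}, this can go on for $t$ steps only
if $q$ is large. The exact exponent needs a second sequence of points, on which
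$x_2$ is under tighter control.

The examples run this process in reverse. The vectors $v$ come from the
convergents of a continued fraction, and each convergent uses up one round.

\section{Integer hull vs.\ iterated split closures}\label{SEC:upper}

\subsection{Approximating the integer hull in $t$ rounds}

The upper bound of Theorem \ref{THM:main} follows from the next theorem, Lemma
\ref{LEM:standard} and Theorem \ref{THM:known}(i), since $14\cdot384<6000$.

\begin{theorem}\label{THM:standard}
Let $B$ be a standard triangle with $f\in\inter B$, and let $t\ge2$. Then
$g_B\ge\frac1{384}\,q^{-1/(F_{t+1}-1)}$ on $S^t$.
\end{theorem}

Write $g=g_B$. Let $s^0\in S^t$ satisfy $g(s^0)\le\delta$, where
$\theta:=384\,\delta\in(0,1]$. We must prove that $\theta^{F_{t+1}-1}\ge1/q$.
Applying (\ref{basic}) to $1\pm x_2$ and to $1+M-\nu$ gives
\begin{equation}\label{crude}
|x_2-f_2|\le2g,\qquad \nu\le\nu(f)+2Mg\qquad\mbox{on }\R^k_+ .
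\end{equation}

By Lemma \ref{LEM:back} with $\pi=(0,1)$, some $p\in S^{t-1}$ has
$g(p)\le\delta$ and an integral value of $x_2$. Since $x(p)\in\inter B$, we have
$x(p)=(\xi_0,0)$ with $0<\xi_0<1$. Then (\ref{basic}) and (\ref{crude}) give
$\nu(f)\le2\xi_0$, $\mu(f)\le2(1-\xi_0)$ and $|f_2|\le2\delta$. The reflection
$x_1\mapsto1-x_1$ exchanges $(\nu,\omega)$ with $(\mu,\omega')$, so we may assume
\[
A:=\omega'/\mu(f)\ \le\ \omega/\nu(f).
\]

\begin{lemma}\label{LEM:cut}
We have $\xi_0\le2\delta$ and $\nu(f)\le4\delta$. Moreover, $3g+Kx_2\ge0$ on
$S^1$ for every $K\in[0,M]$.
\end{lemma}

\begin{proof}
We check that
\begin{equation}\label{splitcut}
g+Ax_2\ge x_1/2
\end{equation}
holds for every $s\ge0$ with $x_1\le0$ or $x_1\ge1$. This is clear if $x_1\le0$
and $x_2\ge0$. If $x_1\le0$ and $x_2<0$, then (\ref{basic}) gives
$1-g\le\nu/\nu(f)\le Ax_2$, so $g+Ax_2\ge1$. If $x_1\ge1$, then (\ref{basic})
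gives $1-g\le\mu/\mu(f)\le(1-x_1)/2+Ax_2$. Hence (\ref{splitcut}) holds on
$S^1$.

As $t\ge2$, it holds at $p$. Thus $\xi_0\le2\delta$ and $\nu(f)\le4\delta\le1$.
By (\ref{basic}) we then have $\nu\ge-g$. Substituting $x_1=\nu-\omega x_2$ in
(\ref{splitcut}) yields $3g+(2A+\omega)x_2\ge0$ on $S^1$. The last assertion
follows, because $2A+\omega\ge M$ and $g\ge0$.
\end{proof}

For $n\ge0$, define
\[
K=\min\Bigl\{M,\frac1{192\,\delta}\Bigr\},\quad
\epsilon_n=2^{-n-2},\quad \delta_n=(2-2^{-n})\delta,\quad
X_n=2^{-n-4}\theta^{F_{n+1}} .
\]
Then $\delta_n\le(1-\epsilon_n)\delta_{n+1}$, $X_0=24\delta$, $X_1=12\delta$ and
$K\le2/\theta$. For $n\ge1$,
\begin{equation}\label{Xrec}
X_{n-1}X_n=\epsilon_nX_{n+1},\qquad X_{n+1}<X_n<X_{n-1}<\epsilon_n,\qquad
KX_{n+1}\le\epsilon_n .
\end{equation}

For $0\le n\le t$, an \emph{$n$-point} is a point of $S^{t-n}$ with
$g\le\delta_n$. It is \emph{narrow} if, in addition, $n\le t-1$ and
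$3g+Kx_2\le3\delta_n$. Thus $s^0$ is a $0$-point and $p$ is a narrow $1$-point.
We record three properties.
\begin{itemize}
\item[(a)] An $n$-point has $|x_2|\le6\delta$ and $\nu\ge\nu(f)/2>0$, by
(\ref{crude}) and (\ref{basic}).
\item[(b)] A narrow $n$-point has $|x_2|\le6\delta/K$, since
$-3g\le Kx_2\le3\delta_n$ by Lemma \ref{LEM:cut}.
\item[(c)] Let $n\le t-1$. If an $n$-point has $|\det(x,v)|\le\epsilon_n$, then
moving it to $\R v$ gives an $(n+1)$-point. If it is narrow and $n\le t-2$, then
the new point is narrow. This is Lemma \ref{LEM:back} with $L=g$ and with
$L=3g+Kx_2$.
\end{itemize}
By (a), after changing the sign of $v$ if necessary, the new point in (c) has
$x=\xi v$ with $\xi>0$ and $\nu(v)>0$. If $v_2\ne0$, then $\xi=|x_2|/|v_2|$.

\begin{claim}\label{CL:narrow}
For $1\le n\le t-1$, there is a narrow $n$-point of type
$(X_{n-1},\,X_n/(12\delta))$.
\end{claim}

\begin{proof}
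For $n=1$, take $p$. Suppose that we have such a point for some $n\le t-2$. By
(a) and (\ref{Xrec}), Lemma \ref{LEM:mink}(ii) applies with
$\epsilon=\epsilon_n$. It gives $v'$ with $|\nu(v')|\le X_{n+1}/(12\delta)$ and
$|v_2'|\ge6\delta/X_n$. Move the point to $\R v'$. The new point is narrow by
(c), and it has $\xi\le X_n$ by (a).
\end{proof}

\begin{claim}\label{CL:main}
For $1\le n\le t-1$, there is an $n$-point of type $(X_n,E_n)$, where
$E_n=KX_{n+1}/(12\delta)$.
\end{claim}

\begin{proof}
We have $E_1=192K\delta\le1$. If $E_1=1$, take $p$. Otherwise $K=M$. By
(\ref{crude}), the point $s^0$ has $0<\nu\le6M\delta$. Lemma \ref{LEM:mink}(i)
with $\epsilon=\epsilon_0$ gives $v$ with $|\nu(v)|\le24M\delta\le E_1<1$, and so
$v_2\ne0$. Moving $s^0$ to $\R v$ gives a $1$-point with $\xi\le6\delta\le X_1$.

Now let $s$ be an $n$-point of type $(X_n,E_n)$, with $n\le t-2$. Since
$2|x_2|E_n\le KX_{n+1}\le\epsilon_n$, Lemma \ref{LEM:mink}(ii) gives $v'$ with
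\[
|\det(x(s),v')|\le\epsilon_n,\qquad
|\nu(v')|\le\frac{X_nE_n}{\epsilon_n}\le E_{n+1}\le E_n,\qquad
|v'_2|\ge\frac1{2E_n}.
\]
If $|v_2'|\ge6\delta/X_{n+1}$, move $s$ to $\R v'$. By (a), the new point has
$\xi\le X_{n+1}$.

If $|v_2'|<6\delta/X_{n+1}$, we use instead the narrow $n$-point $\tilde s$ of
Claim \ref{CL:narrow}. By (\ref{det}), (b) and (\ref{Xrec}),
\[
|\det(x(\tilde s),v')|\le
\frac{X_{n-1}X_n}{12\delta}\cdot\frac{6\delta}{X_{n+1}}+\frac{6\delta}K\,E_n
=\frac{\epsilon_n}2+\frac{X_{n+1}}2\le\epsilon_n .
\]
Moving $\tilde s$ to $\R v'$ therefore gives a narrow $(n+1)$-point. By (b), it
has $\xi\le(6\delta/K)\cdot2E_n=X_{n+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:standard}]
Take the $(t-1)$-point of Claim \ref{CL:main}. One more application of Lemma
\ref{LEM:mink}(ii) and (c) gives a $t$-point on a different line $\R v'$, with
$0<\nu(v')\le E_{t-1}$. By (a), Lemma \ref{LEM:denom} applies to these two
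points with $\kappa=2$ and $Y=6\delta$. Hence
\[
\frac1q\le14\,\delta E_{t-1}=\frac76KX_t\le\frac73\,2^{-t-4}\,\theta^{F_{t+1}-1}
\le\theta^{F_{t+1}-1}.\qedhere
\]
\end{proof}

\subsection{Approximating the integer hull within a prescribed factor}
\label{SUB:alpha}

We now prove the upper bound of Theorem \ref{THM:rounds}. The value of $g_B$ is
no longer small, so a different argument is needed to get close to an integral
point. We use a strictly convex potential. Bhardwaj and Narayanan \cite{bn} also
measure the progress of split rounds by a convex function.

\begin{theorem}\label{THM:eta}
For every $0<\eta<1/2$ there is an integer $m=m(\eta)$ with the following
property. If $B$ is maximal lattice-free, $f\in\inter B$, and some point of
$S^t$ has $g_B\le1-2\eta$, then $t\le\log_\varphi\log_2q+m+1$.
\end{theorem}

\begin{proof}
Define the following numbers, which depend only on $\eta$:
\[
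D=\frac7\eta,\quad Y=2D+1,\quad \epsilon_n=\eta\,2^{-n-3},\quad
X_n=\eta\,2^{-n-4-F_{n+1}},\quad \rho=\frac{\epsilon_0X_2}{4Y}.
\]
Then $X_{n+1}<X_n<\epsilon_n$, $X_nX_{n+1}=\epsilon_nX_{n+2}$ and
$3\rho\le X_1$. The integer $m$ is chosen in Step 2. We may assume $t\ge m+2$.

\medskip\noindent\emph{Step 1: an objective that controls $x$.}
Choose coordinates as in Theorem \ref{THM:known}(iii), so that
$|x_2-f_2|\le3g_B$ on $\R^k_+$. By Lemma \ref{LEM:back}, some $p\in S^{t-1}$ has
$g_B(p)\le1-2\eta$ and an integral value of $x_2$. After a translation and a
shear, $x(p)\in(0,1)\times\{0\}$ and (\ref{wedge}) holds with $|\omega|\le1$.

By (\ref{basic}), $\nu(f)\le1/\eta$, and the affine function
$\sigma=\nu-\nu(f)(1-g_B)$ is nonnegative on $\R^k_+$. Also $\sigma(p)\le1$. Let
$g=g_B+\eta\sigma$. Then $|\nu-\nu(f)|\le\sigma+g_B/\eta=g/\eta$. With the
Euclidean norm, we obtain
\begin{equation}\label{bounded}
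g(p)\le1-\eta,\qquad\mbox{and}\qquad g\ge g_B,\quad \|x-f\|\le Dg
\quad\mbox{on }\R^k_+ .
\end{equation}

\medskip\noindent\emph{Step 2: a point that hardly moves.}
Let $\Phi(x)=\sqrt{1+\|x-f\|^2/D^2}$, and put
\[
\Delta(x,x')=\Phi(x')-\Phi(x)-\nabla\Phi(x)(x'-x).
\]
This is convex in $x'$, zero at $x'=x$ and positive elsewhere. By compactness
there is $c=c(\eta)>0$ such that $\Delta(x,x')\ge c$ whenever $\|x-f\|\le D$ and
$\|x'-x\|\ge\rho$. Fix an integer $m>16/(c\eta)$.

Let $U=g-\frac\eta4\Phi$ and $V_n=\inf\{U(s):s\in S^n\}$. Since
$1\le\Phi\le1+g$ by (\ref{bounded}),
\[
-\eta/4\le V_0\le V_1\le\cdots\le V_{t-1}\le1-5\eta/4 .
\]
Hence $V_N-V_{N-1}\le1/m$ for some $N$ with $2\le t-m\le N\le t-1$. Choose
$s^0\in S^N$ with $U(s^0)\le V_{N-1}+2/m$ and $U(s^0)\le1-\eta$, and let
$x^0=x(s^0)$. Then $g(s^0)\le(1-3\eta/4)/(1-\eta/4)\le1-\eta/2$, and so
$\|x^0-f\|\le D$.

Suppose that $s^0=(1-\lambda)s'+\lambda s''$, with $s',s''\in S^{N-1}$ and
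$0\le\lambda\le1/2$. Since $g$ is affine and $\Phi$ is convex,
\[
\frac\eta8\,\Delta(x^0,x(s'))\le U(s^0)-(1-\lambda)U(s')-\lambda U(s'')\le\frac2m .
\]
By the choice of $m$,
\begin{equation}\label{frozen}
\|x(s')-x^0\|<\rho .
\end{equation}

\medskip\noindent\emph{Step 3: the recursion.}
Apply Lemma \ref{LEM:back} to each coordinate of $x^0$ and a nearest integer. By
(\ref{frozen}), both coordinates are within $\rho$ of integers. Translate so
that both integers are $0$. As $0\notin\inter B$, some nonzero linear function
is nonnegative on $B$. After permuting the coordinates and changing their signs,
we may take it to be $\nu=x_1+\omega x_2$, with a new $\omega\in[-1,1]$. These
changes preserve distances, and now $0<\nu(x^0)\le2\rho$.

For $n=0,\ldots,N-1$, apply Lemma \ref{LEM:mink} to $x(s^n)$ with
$\epsilon=\epsilon_n$, and move $s^n$ to the resulting line. Call the new point
$s^{n+1}\in S^{N-n-1}$. Since $\sum_n\epsilon_n\le\eta/4$, every point obtained
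has $g\le(1-\eta/2)/(1-\eta/4)\le1-\eta/4$. By (\ref{basic}) it has
$\nu\ge\frac\eta4\nu(f)>0$, so the construction can continue. By
(\ref{bounded}) it has $|x_2|\le Y$. Also $|f_2|\le Y$.

We claim that $s^n$ has type $(X_n,\,X_{n+1}/(2Y))$ for $1\le n\le N$. For
$n=1$, (\ref{frozen}) gives $\xi\le\|x(s^1)\|\le3\rho\le X_1$, and
$\nu(v)\le2\rho/\epsilon_0=X_2/(2Y)$. If the claim holds for some $n<N$, then
Lemma \ref{LEM:mink}(ii) applies. It gives $v'\ne\pm v$,
$|\nu(v')|\le X_{n+2}/(2Y)$ and $|v'_2|\ge Y/X_{n+1}$, which proves the claim
for $n+1$.

Finally, Lemma \ref{LEM:denom} applied to $x(s^{N-1})$ and $x(s^N)$ gives
\[
\frac1q\le\Bigl(\frac4\eta+1\Bigr)\frac{X_N}2\le2^{-F_{N+1}} .
\]
Thus $\varphi^{N-1}\le F_{N+1}\le\log_2q$. Since $t\le N+m$, the theorem
follows.
\end{proof}

Take $2\eta=1-1/\alpha$. By Theorem \ref{THM:known}(i), we have
$\alpha_t(q)\le\alpha$ for all $t>\log_\varphi\log_2q+m+1$.

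\section{Three rays for which $t$ rounds of split cuts are weak}\label{SEC:lower}

In this section we prove the lower bounds. Let $t\ge2$. We may assume
$q^{1/(F_{t+1}-1)}>300$, since $\alpha_t(q)\ge1$. Put
\[
M=\Bigl\lfloor\tfrac13\,q^{1/(F_{t+1}-1)}\Bigr\rfloor\ge100,\qquad m=t-2 .
\]
We construct an instance in which $|s|:=s_1+s_2+s_3$ is at least $1/4$ on
$R_f^3$, while some point of $S^t$ has $|s|\le23/M$.

\subsection{A continued fraction}

Let $b_j/a_j$, for $0\le j\le m+1$, be the convergents of
$\omega=[0;c_1,\ldots,c_{m+1}]$. Thus $a_{-1}=0$, $a_0=1$ and
$a_j=c_ja_{j-1}+a_{j-2}$. The first $m$ partial quotients are given by
\[
c_1=M,\qquad c_{j+1}=2^jM^2a_{j-1} .
\]
The last one, $c_{m+1}$, is chosen below. For $1\le j\le m$, let
$\xi_j=3/(2^jM^2a_{j-1}a_j)$. Then
\begin{equation}\label{xi}
a_j\ge2^{j-1}M\quad(1\le j\le m),\qquad
\xi_j+\frac2{a_j}\le\frac3{a_j}\le\xi_{j-1}\quad(2\le j\le m).
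\end{equation}

\begin{lemma}\label{LEM:size}
$a_m/q\le1/(2M)$.
\end{lemma}

\begin{proof}
Let $A_j=2^{j+3}M^2a_j$ for $0\le j\le m$. Then $A_0\le(3M)^2$, and
$A_1\le(3M)^3$ if $m\ge1$. For $1\le j<m$ we have
$a_{j+1}\le2^{j+1}M^2a_{j-1}a_j$, that is, $A_{j+1}\le A_{j-1}A_j$. Hence
$A_m\le(3M)^{F_{m+3}}$, and $2Ma_m\le A_m/(3M)\le(3M)^{F_{t+1}-1}\le q$.
\end{proof}

Choose $\beta>0$ with $\beta\le a_m/q$ and $(M+3)\beta\le1/(2M)$, and also with
$2\beta\le\xi_m$ if $m\ge1$. Then choose $c_{m+1}$ so large that
$a_{m+1}\ge2a_m/\beta^2$. Changing the signs of $\omega$ and of all the $b_j$ if
necessary, we may assume $b_m-\omega a_m=1/a_{m+1}$.

\begin{lemma}\label{LEM:cf}
Let $1\le j\le m$, and let $a,b$ be integers with $1\le a\le a_j/2$. Then
$|b-a\omega|\ge a/(2a_{j-1}a_j)$.
\end{lemma}

\begin{proof}
The standard estimate for convergents is
\[
\frac1{2a_{j-1}a_j}\le\Bigl|\omega-\frac{b_{j-1}}{a_{j-1}}\Bigr|\le\frac1{a_{j-1}a_j}.
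\]
This settles the case $b/a=b_{j-1}/a_{j-1}$. Otherwise these two fractions
differ by at least $1/(aa_{j-1})\ge2/(a_{j-1}a_j)$, and the triangle inequality
applies.
\end{proof}

\subsection{The instance}

Let $e=(1,0)$, $w=(-\omega,1)$ and $v=(b_m,-a_m)=e/a_{m+1}-a_mw$. Define
\[
f=v/q,\qquad r^1=-w/M,\qquad r^2=w,\qquad r^3=w+Me .
\]
The data are rational, and $f$ has denominator $q$ because $v$ is primitive. The
rays generate a half-plane, so $R_f^3\ne\emptyset$. Note that $r^1+r^3/M=e$, and
that
\[
f=\zeta e-\frac{a_m}q\,w,\qquad\mbox{where }\ 0<\zeta=\frac1{qa_{m+1}}\le\beta\le\frac14 .
\]

\begin{lemma}\label{LEM:valid}
The inequality $|s|\ge1/4$ is valid for $R_f^3$.
\end{lemma}

\begin{proof}
Suppose that $s\ge0$, $|s|<1/4$ and $x(s)\in\Z^2$. By Lemma \ref{LEM:size}, the
integer $x_2=-a_m/q-s_1/M+s_2+s_3$ lies in $(-1,1)$, so it is $0$. Therefore
$Ms_3\le1/2+s_1<3/4$. But then $x_1=\zeta+Ms_3$ lies in $(0,1)$, a
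contradiction.
\end{proof}

\begin{lemma}\label{LEM:survive}
Some point $s\in S^t$ has $|s|\le23/M$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{LEM:advance} once for each round. In checking its
hypothesis, we write $\pi=(a,b)$ and assume $a\ge0$. Thus $\pi e=a$ and
$\pi w=b-a\omega$.

\medskip\noindent\emph{The first round.}
Start from $s=0$, with $d^1=0$, $d^2=(0,\,a_m/q+\beta,\,0)$ and
$d^3=\beta(1,0,1/M)$. The triangle has vertices $f$, $\zeta e+\beta w$ and
$f+\beta e$. It contains the segment $\zeta e+[-\beta,\beta]w$.

If $a\ge1/\beta$, then $\pi$ takes an integral value between $f$ and
$f+\beta e$. If $\pi v=0$, then $\pi f=0$. In the remaining case, $|\pi v|\ge1$
and $a/a_{m+1}\le\beta/(2a_m)\le1/2$. Hence $|\pi w|\ge1/(2a_m)$, and so
$a\zeta\le\beta|\pi w|$. Thus $\pi$ vanishes somewhere on the segment.

It follows that $d^2+d^3\in S^1$. Adding $(M\beta,0,0)$, we obtain $s\in S^1$
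with
\[
x(s)=(\zeta+\beta)e,\qquad |s|\le a_m/q+(M+3)\beta\le1/M .
\]

\medskip\noindent\emph{The next $m$ rounds.}
These are indexed by $j=m,m-1,\ldots,1$. Suppose that the current point has
$x(s)=\xi e$ with $0<\xi\le\xi_j$. For $j=m$, this holds by the choice of
$\beta$. Put $\tau=2a_{j-1}a_j\xi_j=6/(2^jM^2)$ and
\[
d^1=(M\tau,0,0),\qquad d^2=(0,\tau,0),\qquad d^3=\frac2{a_j}(1,0,1/M).
\]
The triangle has vertices $\xi e\pm\tau w$ and $(\xi+2/a_j)e$.

If $a=0$, then $\pi$ vanishes at $\xi e$. If $a\ge a_j/2$, then $\pi$ takes an
integral value between $\xi e$ and $(\xi+2/a_j)e$. Otherwise Lemma \ref{LEM:cf}
gives $\tau|\pi w|\ge a\xi$, so $\pi$ vanishes between $\xi e-\tau w$ and
$\xi e+\tau w$.

Thus $s+d^1+d^2+d^3$ lies in the next closure. Its image is $(\xi+2/a_j)e$, so
by (\ref{xi}) it satisfies the hypothesis for $j-1$ when $j\ge2$. The value of
$|s|$ has increased by at most $2M\tau+4/a_j\le20\cdot2^{-j}/M$. After these
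rounds we have $s\in S^{t-1}$ with $x_2=0$ and $|s|\le21/M$.

\medskip\noindent\emph{The last round.}
We are now in the situation of the bad example of \cite{bbcm}. Take $d^1=0$,
$d^2=(0,1/M,0)$ and $d^3=(0,0,1/M)$. If $a=0$, then $\pi x(s)=0$. If $a\ge1$,
then $\pi$ takes an integral value between $x(s+d^2)$ and $x(s+d^3)$, because
these points differ by $e$. This gives a point of $S^t$ with $|s|\le23/M$.
\end{proof}

By Lemmas \ref{LEM:valid} and \ref{LEM:survive},
\[
\alpha_t(q)\ \ge\ \frac M{92}\ \ge\ \frac1{300}\,q^{1/(F_{t+1}-1)} ,
\]
which completes the proof of Theorem \ref{THM:main}.

Finally, suppose that $\alpha_t(q)\le\alpha$. Then $t\ge2$, and Theorem
\ref{THM:main} gives $\varphi^t\ge F_{t+1}-1\ge\log_2q/\log_2(300\alpha)$. Hence
\[
t\ \ge\ \log_\varphi\log_2q-\log_\varphi\log_2(300\alpha).
\]
Together with Section \ref{SUB:alpha}, this proves Theorem \ref{THM:rounds}.

\end{document}
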